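# A SHORT PROOF OF THE SADDLE-POINT THEOREM FOR ZERO-SUM GAMES ON MULTI-PARAMETER PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note reproves Yoshida's theorem on discounted zero-sum games in which two players take turns advancing independent Markov chains. The value iteration converges to the unique bounded solution of Bellman's equation, this solution is the value, and the associated Markov strategies are optimal against all admissible play. Beyond the one-step Markov property of a single chain, the proof uses only Fubini's theorem and the contraction principle.

## 1. Introduction

This note concerns the alternating game of Yoshida [9]. Control problems indexed by partially ordered sets were investigated by Mandelbaum-Vanderbei [6] and Lawler-Vanderbei [4], and Mandelbaum [5] applied multi-parameter processes to bandit problems. Discounted zero-sum stochastic games go back to Shapley [7]. Hansen-Miltersen-Zwick [2, Sections 3 and 4] give a concise form of his argument for turn-based games with finitely many states and positional strategies. Our aim is a short, self-contained proof of the main result of [9], namely its Theorem 2, together with its Theorem 1 and Corollary 2.

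In outline the game is as follows. There are $d$ independent Markov chains, called arms. The player whose turn it is advances one arm by one step, and his opponent pays him a reward depending on the new state of that arm. Player A maximizes his expected discounted net gain and player B minimizes it.

The difficulty lies in the class of admissible plays. They need not be Markov, they may use more information than the past states, and the vector counting the selections of each arm is only required to be a stopping point at each time. The proof in [9] handles this through conditional values, essential suprema, concatenation of strategies and a reduction to Markov replies that rests on [4]. The shortest alternative known to us goes through the theory of stochastic games and has three steps:

(a) Show that each choice of an arm is measurable with respect to the information available before it. This is usually part of the definition of an allocation strategy (see Wang [8, Section 4]), but it is not assumed in [9].

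(b) Introduce the stopped $\sigma$-fields and prove a Markov property at stopping points, so that the play becomes a controlled Markov chain.

(c) Carry out Shapley's contraction and verification argument.

We show that (a) and (b) can be dropped. An arm is selected exactly when no other arm is selected, and the latter event visibly does not involve the future of the first arm. Fubini's theorem then gives one equality of unconditional expectations, which is all that (c) requires. A single telescoping sum settles both players and both orders of play.

The simplification claimed here is this removal of steps. The individual devices are known. The contraction is Shapley's [7], and the change of sign that merges the two players is the negamax convention (see Knuth-Moore [3]). The telescoping sum is the potential transformation of dynamic programming, whose finite positional form is [2, Lemmas 3.6 and 3.7]. Freezing all arms but one corresponds to the enlarged filtrations of bandit theory [5, 8]. For $d=2$, passing to the complementary move is a familiar step in the theory of optional increasing paths, for which see Cairoli-Dalang [1]. No result of these works is assumed below.

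Sections 2.1 to 2.3 describe the model, and Section 2.4 proves the only lemma. Section 3.1 treats the value iteration. Section 3.2 gives the optimal strategies and identifies the value.

## 2. The Game on a Multi-parameter Process

### 2.1. The processes

Let $N=\{0,1,2,\dots\}$. For $i=1,\dots,d$, let $X^i=(X^i_n)_{n\in N}$ be defined on a space $\Omega^i$, take values in a Borel space $E^i$, and be a Markov chain with transition kernel $K^i$ relative to a filtration $(\mathcal F^i_n)_{n\in N}$. That is, $X^i$ is adapted and, for every initial state,

$$\mathbf E\big[1_G\,\psi(X^i_{n+1})\big]=\mathbf E\Big[1_G\int\psi(y)\,K^i(X^i_n,dy)\Big]\tag{2.1}$$

for all $G\in\mathcal F^i_n$ and all bounded measurable $\psi$.

Put $\Omega=\prod_i\Omega^i$ and $E=\prod_iE^i$, and for $s\in N^d$ put

$$X_s=(X^1_{s^1},\dots,X^d_{s^d}),\qquad \mathcal F_s=\mathcal F^1_{s^1}\otimes\dots\otimes\mathcal F^d_{s^d}.$$

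We write $\mathbf E^x$ for expectation under the product measure with initial state $x\in E$, and $e_i$ for the $i$-th unit vector. The operator

$$P_i\phi(x)=\int\phi(x^1,\dots,x^{i-1},y,x^{i+1},\dots,x^d)\,K^i(x^i,dy)$$

acts on bounded measurable functions on $E$ and does not increase the supremum norm $\|\cdot\|$.

### 2.2. Plays and strategies

A *play* is a sequence $\tau=(\tau(t))_{t\in N}$ of $N^d$-valued random variables such that

$$\tau(0)=0,\qquad \tau(t+1)=\tau(t)+e_{a_t}\ \text{ for some random } a_t\in\{1,\dots,d\},\tag{2.2}$$

$$\{\tau(t)=s\}\in\mathcal F_s\qquad(t\in N,\ s\in N^d).\tag{2.3}$$

Thus $a_t$ is the arm selected at time $t$, and $Y_t=X_{\tau(t)}$ is the current state. Plays are exactly the admissible pairs of [9, (2.1)–(2.3)] starting at the origin, with their odd and even terms merged into one sequence.

We call A player $0$ and B player $1$. **Indices denoting players are read modulo 2.** In the game of *type* $p\in\{0,1\}$, the move at time $t$ belongs to player $p+t$. Types $0$ and $1$ are the types $F$ and $S$ of [9].

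A *strategy* of a player assigns an $\mathcal F_{s_t}$-measurable arm to each possible history $(\tau(0),\dots,\tau(t))=(s_0,\dots,s_t)$ after which he is to move. We write $\pi$ for strategies of A and $\sigma$ for those of B. Let $D_p(\pi)$ be the set of all plays in which A's moves agree with $\pi$, and define $D_p(\sigma)$ likewise. In these sets the opponent is restricted only by (2.2) and (2.3). Fixing a strategy thus means fixing a rule of selection, as in the proof of [9, Theorem 2]. The Remark in Section 3.2 shows that this reading is necessary.

Two strategies $\pi,\sigma$ recursively determine a sequence $\tau^{\pi,\sigma}$ satisfying (2.2). The event that it begins with $(s_0,\dots,s_t)$ is an intersection of events from $\mathcal F_{s_0},\dots,\mathcal F_{s_{t-1}}$, so it lies in $\mathcal F_{s_t}$. A finite union over histories gives (2.3). Hence

$$\tau^{\pi,\sigma}\in D_p(\pi)\cap D_p(\sigma).\tag{2.4}$$

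### 2.3. Expected gains and values

Let $0<\beta<1$. The rewards $f^i$ of A and $g^i$ of B are bounded measurable functions on $E^i$. Put $h^i_0(x)=f^i(x^i)$ and $h^i_1(x)=g^i(x^i)$ for $x\in E$. In the game of type $p$, the expected gain of A under a play $\tau$ is

$$V_p[\tau](x)=(-1)^p\sum_{t=0}^\infty(-\beta)^t\,\mathbf E^x\big[h^{a_t}_{p+t}(Y_{t+1})\big].\tag{2.5}$$

This is [9, (2.4) and (2.7)]. The lower and upper values are defined pointwise on $E$ by

$$\underline V_p=\sup_\pi\inf_{\tau\in D_p(\pi)}V_p[\tau],\qquad \overline V_p=\inf_\sigma\sup_{\tau\in D_p(\sigma)}V_p[\tau].$$

### 2.4. A one-step identity

**LEMMA 1.** *For every play, every $t\in N$ and $x\in E$, and all bounded measurable functions $\phi^1,\dots,\phi^d$ on $E$,*

$$\mathbf E^x\big[\phi^{a_t}(Y_{t+1})\big]=\mathbf E^x\big[(P_{a_t}\phi^{a_t})(Y_t)\big].$$

PROOF. Fix $s$ and $i$, and let $\Gamma=\{\tau(t)=s,\ a_t=i\}$. By (2.2),

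$$\Gamma=\{\tau(t)=s\}\setminus\bigcup_{j\ne i}\{\tau(t+1)=s+e_j\}.$$

The points $s$ and $s+e_j$ $(j\ne i)$ all have $i$-th coordinate $s^i$. So by (2.3), when the coordinates $\omega^j$ $(j\ne i)$ are held fixed, the section of $\Gamma$ belongs to $\mathcal F^i_{s^i}$. The states of the other arms are then constants. Apply (2.1) to this section and integrate over the $\omega^j$. Fubini's theorem gives

$$\mathbf E^x\big[1_\Gamma\,\phi^i(X_{s+e_i})\big]=\mathbf E^x\big[1_\Gamma\,P_i\phi^i(X_s)\big].$$

Now sum over the finitely many possible pairs $(s,i)$. □

## 3. Values and Optimal Strategies

We first solve Bellman's equation, and then compare its solution with the gain of an arbitrary play.

### 3.1. The value iteration

**ITERATION 1.** Start from $U_{0,0}=U_{1,0}=0$, and for $r\in N$ put

$$U_{0,r+1}=\max_iP_i(h^i_0+\beta U_{1,r}),\qquad U_{1,r+1}=\min_iP_i(-h^i_1+\beta U_{0,r}).$$

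**THEOREM 1.** *The equations*

$$U_0=\max_iP_i(h^i_0+\beta U_1),\qquad U_1=\min_iP_i(-h^i_1+\beta U_0)\tag{3.1}$$

*have exactly one bounded measurable solution $(U_0,U_1)$, and Iteration 1 converges to it uniformly.*

PROOF. Pairs $w=(w_0,w_1)$ of bounded measurable functions form a Banach space with norm $\|w\|=\max_q\|w_q\|$. On this space define

$$(Tw)_q=\max_iP_i(h^i_q-\beta w_{q+1})\qquad(q=0,1).$$

The substitution $W_q=(-1)^qU_q$ turns (3.1) into $W=TW$, and turns Iteration 1 into the sequence $T^r0$. Since $|\max_ib_i-\max_ic_i|\le\max_i|b_i-c_i|$, we have $\|Tw-Tw'\|\le\beta\|w-w'\|$. The contraction principle gives both assertions. □

### 3.2. The optimal strategies and the value

Keep $W_q=(-1)^qU_q$ and put

$$Q^i_q=P_i(h^i_q-\beta W_{q+1}),\qquad\text{so that}\qquad W_q=\max_iQ^i_q.$$

Let $\alpha_q(x)$ be the least $i$ with $Q^i_q(x)=W_q(x)$. This is a measurable function of $x$. Let $\pi^*$ select the arm $\alpha_0(Y_t)$ at every turn of A, and let $\sigma^*$ select $\alpha_1(Y_t)$ at every turn of B. These are the stationary Markov strategies of [9, (3.3)].

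**THEOREM 2.** *For both types $p$, all $\tau\in D_p(\sigma^*)$ and all $\tau'\in D_p(\pi^*)$,*

$$V_p[\tau]\ \le\ U_p=V_p[\tau^{\pi^*,\sigma^*}]\ \le\ V_p[\tau']\qquad\text{on }E.$$

PROOF. Fix $x$ and an arbitrary play $\tau$, and consider the bounded sequences

$$m_t=\mathbf E^x\big[W_{p+t}(Y_t)\big],\qquad \delta_t=\mathbf E^x\big[W_{p+t}(Y_t)-Q^{a_t}_{p+t}(Y_t)\big]\ge0.$$

Lemma 1 with $\phi^i=h^i_{p+t}-\beta W_{p+t+1}$ reads

$$\mathbf E^x\big[h^{a_t}_{p+t}(Y_{t+1})\big]=m_t+\beta m_{t+1}-\delta_t.$$

Insert this in (2.5). The sum $\sum_t(-\beta)^t(m_t+\beta m_{t+1})$ telescopes to $m_0=(-1)^pU_p(x)$, so

$$V_p[\tau](x)=U_p(x)-\sum_{t:\ \text{A moves}}\beta^t\delta_t+\sum_{t:\ \text{B moves}}\beta^t\delta_t.\tag{3.2}$$

Both sums are non-negative. The first vanishes if A follows $\pi^*$, and the second vanishes if B follows $\sigma^*$. This proves the two inequalities and the equality. □

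**COROLLARY 1.** *Both games have a value, namely $\underline V_p=\overline V_p=U_p$ for $p=0,1$.*

PROOF. Theorem 2 gives $\overline V_p\le U_p\le\underline V_p$, and (2.4) gives $\underline V_p\le\overline V_p$. □

The same proof applies if the inner extrema in $\underline V_p$ and $\overline V_p$ are taken only over the plays $\tau^{\pi,\sigma}$.

**REMARK.** In [9] the symbol $\sigma^*$ stands both for B's rule and for the sequence of lattice points reached after B's moves. It is the rule that stays fixed when A deviates, as in [9, (3.5)]. With the lattice points fixed instead, the assertion would be false. Take $d=2$, one-point state spaces, $\beta=1/2$, $(f^1,f^2)=(1,0)$ and $(g^1,g^2)=(0,4)$. Under optimal play A always selects arm 1 and B always selects arm 2, so $U_0=-4/3$. The play in which A always selects arm 2 and B always selects arm 1 visits the same lattice points at all even times, but its gain is $0>U_0$.
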